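# Divergence of the Clean Loss for Wide ReLU Networks under Input Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU networks that are trained on randomly masked inputs and evaluated on clean ones, as in Gaussian or Bernoulli input dropout. Existing theory shows that the clean loss converges to a small error region when the mask variance is tiny relative to the width and the training horizon. We prove that this picture fails at every fixed variance and every depth in the Neural Tangent Kernel (NTK) regime.

On the $d$ cyclic shifts of a band-limited signal, the masked loss tends to zero while the clean loss grows like $t^{\theta}$ in the training time $t$, even if one ReLU neuron generates the labels. The exponent is explicit and tends to $2-\sqrt2$ as the mask variance tends to zero. The lower bound holds whenever $\log t=o(\sqrt d)$. For $t=o(d^{1/4})$ we prove a matching upper bound, and show that binary training accuracy tends to $1$ with the mask and to $1/2$ without it. For every dataset in a low-dimensional subspace with spread-out coordinates, any label noise gives an error floor exponential in a power of the sample size.

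## 1 Introduction

Dropout trains one network and deploys another. During training, features are multiplied by a random mask. At prediction time, the mask is replaced by its mean (Srivastava et al., 2014). If the mask comes after the last nonlinearity, the deployed network is exactly the average of the masked networks. If it comes before a nonlinearity, the two differ, and the training objective does not control the difference directly.

Kolomvaki et al. (2026) took up this problem for two-layer ReLU networks with Gaussian input masks of variance $\kappa^2$. They run gradient descent on the masked loss and measure the clean loss. Their theorem gives linear convergence to an error region that shrinks with $\kappa$. However, the admissible $\kappa$ depends on the width $m$ and on the number of iterations, and the radius contains a term proportional to $\kappa^2m^2$. In practice the noise level is fixed while the width and the training time grow. One might expect a finer analysis to remove these restrictions, which leads to the following question:

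> *At a fixed noise level, does a network that fits its masked inputs also fit the clean ones?*

We show that the answer is negative, by an unbounded margin. Averaging over masks smooths the network. Training fits the smoothed network to the labels, so the clean network becomes a *deconvolution* of the labels. Each newly learned frequency is amplified exponentially.

**Our Contributions.** The results cover the model of Kolomvaki et al., deep ReLU networks, and any i.i.d. sub-Gaussian mask.

- *A Divergence Law.* On shifts of a signal, with piecewise smooth but nonsmooth labels, the clean loss grows as $t^{\theta}$ up to logarithms. The exponent is independent of the depth and depends on the mask only through $\kappa$. As $\kappa\to0$, it tends to $2-\sqrt2$ for every admissible signal (Theorem 5.4).
- *Collapse to Chance.* For binary labels, including linearly separable ones, removing the mask takes the training accuracy from $1-o(1)$ to $1/2+o(1)$ (Theorem 5.4).
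- *An Exponential Floor for General Data.* For any $n$ nonparallel inputs in a $d_0$-dimensional subspace, with noisy labels, the error floor in the high-dimensional limit is $\exp(\Omega(n^{1/d_0}))$ (Theorem 5.1).
- *A Threshold for Convergence.* On the shift data, a finite error region exists when the target is analytic in a strip of an explicit width, and does not exist when its strip is narrower (Theorem 5.8).

## 2 Related Work

**The Inference Gap of Dropout.** Ma et al. (2017) bound the gap between the deterministic network and the mask average in terms of layerwise gaps and operator norms. Helmbold and Long (2018) exhibit unexpected minimizers of the dropout objective. Li et al. (2019) and Ellmen et al. (2026) study mismatches caused by normalization layers. To our knowledge, no earlier result shows that training drives the gap to infinity.

**Training with Noisy Inputs.** Bishop (1995) interprets small input noise as Tikhonov regularization. Dhifallah and Lu (2021) derive a modified activation and a ridge penalty for random features on Gaussian data, assuming a Gaussian equivalence conjecture. Recent kernel analyses treat heavily corrupted inputs (Tahmassebpur et al., 2026) and denoising objectives (Latourelle-Vigeant et al., 2026). El Karoui (2010) showed that high-dimensional noise effectively replaces a kernel by a modified kernel of the signal. Our Theorem 4.2 applies his idea to masks.

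**Neural Tangent Kernel (NTK).** Our reduction to a kernel flow adapts standard arguments (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019; Arora et al., 2019). Mianjy and Arora (2020) and Liao and Kyrillidis (2022) prove convergence for masks applied after the activation. Fourier analysis on periodic grids was used by Beaglehole et al. (2022) to study kernel interpolation.

## 3 Problem Setup

Our first model is that of Kolomvaki et al.:
$$f(\mathbf W,\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\mathbf w_r^\top\mathbf x),\qquad \sigma(z)=\max\{z,0\},$$
where the $a_r$ are fixed independent uniform signs.

Our second model has $L\ge1$ hidden layers of width $m$, with all layers trained:
$$\mathbf h^1=\mathbf W^1\mathbf x,\qquad \mathbf h^{l+1}=\sqrt{2/m}\,\mathbf W^{l+1}\sigma(\mathbf h^l),\qquad f(\mathbf W,\mathbf x)=\tau^{-L}h^{L+1}\in\mathbb R .$$
In both models the trained weights start i.i.d. $\mathcal N(0,\tau^2)$.

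**Assumption 3.1.** The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are pairwise nonparallel unit vectors, and $|y_i|\le1$. A mask $\mathbf c\in\mathbb R^d$ has i.i.d. sub-Gaussian entries with mean $1$ and variance $\kappa^2>0$.

This includes $\mathbf c\sim\mathcal N(\mathbf 1,\kappa^2\mathbf I)$. It also includes standard dropout at rate $p$, for which $\kappa^2=p/(1-p)$. Throughout, $s=\sqrt{1+\kappa^2}$.

The clean and masked losses are
$$\mathcal L(\mathbf W)=\frac1{2n}\sum_i\big(f(\mathbf W,\mathbf x_i)-y_i\big)^2,\qquad \mathcal L_{\mathbf C}(\mathbf W)=\frac1{2n}\sum_i\big(f(\mathbf W,\mathbf x_i\odot\mathbf c_i)-y_i\big)^2,$$
and $\bar{\mathcal L}=\mathbb E_{\mathbf C}\mathcal L_{\mathbf C}$. Training draws fresh independent masks at every step:
$$\mathbf W_{k+1}=\mathbf W_k-\eta\nabla\mathcal L_{\mathbf C_k}(\mathbf W_k).$$
The training time is $t=\eta k$. We write $\|\mathbf v\|_n^2=n^{-1}\sum_i|v_i|^2$. Positive constants $c,C$ depend only on the depth, the mask law and, where present, the signal and target of Definition 5.3.

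The NTK has the form
$$K(\mathbf x,\mathbf x')=\|\mathbf x\|\|\mathbf x'\|\,F\!\left(\frac{\mathbf x^\top\mathbf x'}{\|\mathbf x\|\|\mathbf x'\|}\right),\qquad F(u)=\sum_{N\ge0}\alpha_Nu^N,$$
with $K=0$ if either argument vanishes. Let $\chi_0(u)=\frac12+\frac1\pi\arcsin u$ and $\chi_1(u)=\frac1\pi+\int_0^u\chi_0$. For the first model, $F(u)=u\chi_0(u)/2$. For the second, $F=F_L$, where
$$\Sigma_0=F_0=u,\qquad \Sigma_l=\chi_1(\Sigma_{l-1}),\qquad F_l=\Sigma_l+\chi_0(\Sigma_{l-1})F_{l-1}.$$
All these series have nonnegative coefficients, and $F_L$ dominates $2^{1-L}u\chi_0(u)$ coefficientwise. The series of $\arcsin$ therefore gives, in both models,
$$\alpha_N\ge0,\qquad \sum_N\alpha_N<\infty,\qquad \alpha_N\ge cN^{-3/2}\quad\text{for even }N\ge2.\tag{1}$$

## 4 Training Dynamics under the Mask

Let $\omega=(i,\mathbf c)$ consist of a uniform index and an independent mask, and put $\tilde{\mathbf x}=\mathbf x_i\odot\mathbf c$. Let $\mathcal K$ be the positive semidefinite operator on $L^2(\omega)$ with kernel $K(\tilde{\mathbf x},\tilde{\mathbf x}')$. Viewing the labels as a function of $\omega$, define the kernel flow
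$$f_t(\mathbf x)=\mathbb E_\omega\big[K(\mathbf x,\tilde{\mathbf x})\,(g_t(\mathcal K)y)(\omega)\big],\qquad g_t(\lambda)=\int_0^te^{-u\lambda}\,du.\tag{2}$$
Its residual on masked inputs is $y-f_t(\tilde{\mathbf x})=e^{-t\mathcal K}y$. We write $\mathbf f_t=(f_t(\mathbf x_i))_i$ for its clean outputs.

**Proposition 4.1.** *Let $t=\eta k\ge1$ and $\varepsilon\in(0,1)$, and suppose $\tau,\sqrt\eta\le c\varepsilon^2/t$. For the first model, suppose $m\ge C\tau^{-2}\varepsilon^{-12}t^{13}$. For the second, suppose $m$ is sufficiently large given $d,\tau,\varepsilon,t$. Then, with probability at least $1-\varepsilon$, the function $f(\mathbf W_k,\cdot)-f_t$ has root mean square at most $\varepsilon$ on the clean inputs and on the masked input distribution.*

We say that a sequence of training runs is in the *kernel regime* if it meets these conditions with $\varepsilon\to0$. No upper bound on $\kappa$ is required.

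Let $\mathbf G$ be the Gram matrix of the inputs and $B_{\mathbf x}=\max_i\|\mathbf x_i\|_\infty$. With $\mathbf G^{\circ N}$ denoting the entrywise power, define
$$\mathbf H_q=\frac1n\sum_{N\ge0}\alpha_Ns^{q(1-N)}\,\mathbf G^{\circ N},\qquad q=1,2.\tag{3}$$
The index $q$ counts how many arguments of the kernel are masked.

**Theorem 4.2.** *For $t\ge1$ and $0\le u\le t$,*
$$\|\mathbf f_t-\mathbf H_1g_t(\mathbf H_2)\mathbf y\|_n\le CB_{\mathbf x}t^2,\qquad \|e^{-t\mathcal K}y\|_{L^2}\le\|e^{-u\mathbf H_2}\mathbf y\|_n+CB_{\mathbf x}u .$$

**Remark 4.3.** Training inverts $\mathbf H_2$, but clean evaluation applies $\mathbf H_1$. By (3), the degree-$N$ term of $\mathbf H_1$ is $s^{N-1}$ times that of $\mathbf H_2$. This factor is unbounded for every $\kappa>0$.

*Proof sketch.* We compare the stochastic iterates with the linearized flow up to a stopping time. For spread-out inputs, a mask nearly preserves inner products with other inputs but multiplies the norm by $s$. This gives (3). The proofs are in Appendix A.

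## 5 Divergence of Training with Input Masks

We begin with arbitrary inputs. Let $n_j$ be the dimension of the space of polynomials of degree at most $j$, restricted to the inputs. This number depends only on $\mathbf G$.

**Theorem 5.1.** *Fix $\mathbf G$ and $\mathbf y$. In the kernel regime with $t\to\infty$ and $B_{\mathbf x}t^2\to0$, we have in probability*
$$\bar{\mathcal L}(\mathbf W_k)\to0,\qquad \mathcal L(\mathbf W_k)\to\mathcal L_\infty:=\tfrac12\|\mathbf H_1\mathbf H_2^{-1}\mathbf y-\mathbf y\|_n^2 .$$
*If the labels are drawn independently with variances at least $\varsigma^2$, then for every integer $j\ge0$,*
$$\mathbb E\,\mathcal L_\infty\ge\frac{\varsigma^2}{2}\Big(1-\frac{n_j}{n}\Big)\big((1+\kappa^2)^{j/2}-1\big)^2 .$$

**Remark 5.2.** If the inputs span a $d_0$-dimensional space, then $n_j\le(j+1)^{d_0}$. Taking $j=\lfloor(n/2)^{1/d_0}\rfloor-1$ gives a floor of $\varsigma^2\exp(\Omega(n^{1/d_0}))$, however well separated the inputs are. Every Gram matrix occurs with arbitrarily small $B_{\mathbf x}$: repeat each feature many times and renormalize.

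**The Rate of Divergence.** Label noise is not needed for the failure. We now determine its rate on a family of noiseless problems.

**Definition 5.3.** A *signal* is a real trigonometric polynomial $\xi(u)=\sum_{|l|\le D}\xi_le^{\mathrm ilu}$ with $\sum_l|\xi_l|^2=1$ and $\xi_0\xi_1\ne0$. A *target* is a $2\pi$-periodic function $y$ with $|y|\le1$. For $d>2D$, put $\phi_a=2\pi a/d$. The *shift dataset* has $n=d$ points:
$$\mathbf x(\phi)=d^{-1/2}\big(\xi(\phi+\phi_a)\big)_{a\in\mathbb Z_d},\qquad \mathbf x_i=\mathbf x(\phi_i),\qquad y_i=y(\phi_i).$$
A target is *rough* if it is piecewise $C^\infty$ and it or one of its derivatives has a jump. Here there are finitely many pieces, each smooth up to its endpoints, and at a breakpoint $y$ equals one of its one-sided limits.

Since $\xi_1\neq0$, the function $\cos\phi$ is a linear function of $\mathbf x(\phi)$. So the rough targets $\sigma(\cos\phi)$ and $\operatorname{sign}(\cos\phi)$ are realized by one neuron and by a halfspace, respectively.

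Put $p_l=|\xi_l|^2$ and $M(\beta)=\sum_lp_le^{\beta l}$. Define $\beta_1,\beta_2>0$ and $\theta$ by
$$M(\beta_1)=\sqrt{1+\kappa^2},\qquad M(\beta_2)=1+\kappa^2,\qquad \theta=2\Big(1-\frac{\beta_1}{\beta_2}\Big).$$

**Theorem 5.4.** *Fix either model, the mask law, a signal and a rough target. Train on the shift dataset in the kernel regime, with $d\to\infty$ and $t=\eta k\to\infty$.*

1. *The masked loss $\bar{\mathcal L}(\mathbf W_k)$ tends to $0$ in probability.*
2. *If $\log t=o(\sqrt d)$, then with probability tending to one,*
$$\mathcal L(\mathbf W_k)\ge t^{\theta}(\log t)^{-C}.$$
3. *If $t=o(d^{1/4})$, then with probability tending to one, $\mathcal L(\mathbf W_k)\le t^{\theta}(\log t)^{C}$.*
4. *If $t=o(d^{1/4})$ and the target takes values in $\{\pm1\}$, the training accuracy of $\operatorname{sign}f(\mathbf W_k,\cdot)$ tends in probability to $1$ on masked inputs and to $1/2$ on clean inputs.*

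**Remark 5.5.** The function $\log M$ is even, strictly convex and zero at the origin. Hence $\beta_1<\beta_2<2\beta_1$ and $0<\theta<1$. It is asymptotically quadratic at zero and linear at infinity, so
$$\lim_{\kappa\to0}\theta=2-\sqrt2,\qquad \lim_{\kappa\to\infty}\theta=1 .$$
In particular, weaker noise does not send the exponent to zero. No dataset can give an exponent above $1$, because the squared RKHS norm of $f_t$ is $\langle y,\mathcal Kg_t(\mathcal K)^2y\rangle\le t$.

**Remark 5.6.** The smallest eigenvalue of the unmasked NTK matrix satisfies $\lambda_0\ge cd^{-3}$ (Lemma C.2). Yet part 2 produces a clean loss of $\exp(c\sqrt d/\log d)$. Thus no error radius polynomial in $n,d,1/\lambda_0$ can hold uniformly in width and time, at any fixed $\kappa>0$.

In the first model we may take an integer $t$ with $\tau=t^{-2}$, $\eta=t^{-3}$ and $m=t^{18}$. The clean loss is then at least $m^{\theta/18-o(1)}$. This does not contradict Kolomvaki et al. It shows that a radius growing with the width, as theirs does, is unavoidable at fixed noise.

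**Remark 5.7.** The trained weights are still useful. By Jensen's inequality, the predictor $\mathbf x\mapsto\mathbb E_{\mathbf c}f(\mathbf W_k,\mathbf x\odot\mathbf c)$ has loss at most $\bar{\mathcal L}(\mathbf W_k)\to0$. For the first model with Gaussian masks, it is computed by the exact smoothed activation of Kolomvaki et al. See also Wang and Manning (2013).

*Proof sketch.* The eigenvalue of $\mathbf H_q$ at frequency $j$ is $e^{-\beta_q|j|}$ up to polynomial factors. By time $t$, training has fitted frequencies up to $J\approx\log t/\beta_2$. Clean evaluation amplifies the last of them by $e^{(\beta_2-\beta_1)J}\approx t^{\theta/2}$. The output is a fast oscillation with a slowly varying envelope, so its sign is wrong half the time.

For part 2, the additive error in Theorem 4.2 is far too large. We instead estimate one Fourier mode of the exact operator $\mathcal K$, with errors relative to its exponentially small size. The full proof is in Appendix B.

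**When an Error Region Exists.** For a Riemann integrable target with Fourier coefficients $y_j^\circ$, let
$$\varrho=\liminf_{j\to\infty}\frac{-\log|y_j^\circ|}{j}\in[0,\infty].$$
Up to changes on a null set, $\varrho$ is the half-width of the largest strip to which the target extends holomorphically.

**Theorem 5.8.** *On the shift dataset, the limit $\mathcal L^\circ(t)=\lim_{d\to\infty}\frac12\|\mathbf f_t-\mathbf y\|_n^2$ exists for all $t\ge1$. If $\varrho>\beta_2-\beta_1$, then $\mathcal L^\circ(t)$ has a finite limit as $t\to\infty$. If $\varrho<\beta_2-\beta_1$, then*
$$\limsup_{t\to\infty}\frac{\log\mathcal L^\circ(t)}{\log t}=\theta-\frac{2\varrho}{\beta_2}>0 .$$

Thus every nonanalytic target, even an infinitely differentiable one, attains the full exponent $\theta$ along a sequence of times.

## 6 Conclusion

At a fixed noise level, fitting masked inputs can make the clean network arbitrarily bad on its own training set. The cause is that training and clean evaluation use two kernels whose spectra decay at different exponential rates. The ratio of these rates sets the divergence exponent, and their difference sets the smoothness needed for convergence.

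**Limitations and Future Work.** Our results are asymptotic and concern the kernel regime with small initialization and squared loss. They do not cover feature learning, or the limit $t\to\infty$ at fixed $d$. The exact exponent is proved only for shift datasets. The upper bound and the accuracy statement are proved only for $t=o(d^{1/4})$, and extending them to the range of the lower bound remains open.

## A Proofs in Section 4

For bounded positive semidefinite operators, Duhamel's formula gives
$$\|g_t(A)\|\le t,\qquad \|e^{-tA}-e^{-tA'}\|\le t\|A-A'\|,\qquad \|g_t(A)-g_t(A')\|\le\tfrac{t^2}2\|A-A'\|.\tag{4}$$

### A.1 Proof of Proposition 4.1

Apply Lemma C.1 with $R=1+\sqrt t$, and use its notation. Expectations over the initialization are restricted to its event $\mathcal E$. By hypothesis,
$$\delta:=t\tau+t\sqrt\eta+t^2\gamma$$
is at most a small constant times $\varepsilon^2$.

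*The linearized flow.* Put
$$\mathbf S=\mathbb E_\omega[\boldsymbol\psi(\tilde{\mathbf x})\boldsymbol\psi(\tilde{\mathbf x})^\top],\qquad \mathbf b=\mathbb E_\omega[y\,\boldsymbol\psi(\tilde{\mathbf x})],\qquad \mathbf V_u=g_u(\mathbf S)\mathbf b .$$
Then $\mathbf V$ is the gradient flow from zero of a nonnegative quadratic loss with initial value at most $1/2$. Hence $\int\|\dot{\mathbf V}\|^2\le1/2$ and $\|\mathbf V_u\|\le\sqrt u$. Also $\|\mathbf S\|\le C$ and $\|\ddot{\mathbf V}\|\le C$.

The function $\langle\mathbf V_t,\boldsymbol\psi(\cdot)\rangle$ is (2) with $K$ replaced by $\hat K$. Apply (4), bounding operator norms by Hilbert–Schmidt norms. Its mean square distance from $f_t$, on clean or masked inputs, then has expectation at most $Ct^4\gamma^2$.

*One step.* Write $f^0=f(\mathbf W_0,\cdot)$. Along a segment in parameter space, $f$ is continuous and piecewise polynomial. Integrating its derivative gives, for $\mathbf W\in\mathcal B$,
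$$|f(\mathbf W,\mathbf x)-\langle\mathbf W-\mathbf W_0,\boldsymbol\psi(\mathbf x)\rangle|\le|f^0(\mathbf x)|+R\rho(\mathbf x).\tag{5}$$
Consequently, uniformly on $\mathcal B$,
$$\|\mathbb E_{\mathbf C}\nabla\mathcal L_{\mathbf C}(\mathbf W)-\mathbf S(\mathbf W-\mathbf W_0)+\mathbf b\|\le\zeta,\qquad \mathbb E_{\mathbf C}\|\nabla\mathcal L_{\mathbf C}(\mathbf W)\|^2\le\upsilon,$$
where
$$\zeta=C\,\mathbb E_\omega\big[(1+\|\tilde{\mathbf x}\|)(|f^0(\tilde{\mathbf x})|+R\rho(\tilde{\mathbf x}))\big],\qquad \upsilon=C\,\mathbb E_\omega\big[\|\tilde{\mathbf x}\|^2(1+|f^0(\tilde{\mathbf x})|+R\|\tilde{\mathbf x}\|)^2\big].$$
Since $\mathbb E\|\tilde{\mathbf x}\|^4\le C$, we have $\mathbb E\zeta^2\le C(\tau+R\gamma)^2$ and $\mathbb E\upsilon\le CR^2$.

*Accumulating the errors.* Let $\mathbf Z_l=\mathbf W_l-\mathbf W_0-\mathbf V_{\eta l}$, frozen the first time its norm exceeds $1$. Before that time, $\mathbf W_l\in\mathcal B$. As $\|\mathbf I-\eta\mathbf S\|\le1$,
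$$\mathbb E\big[\|\mathbf Z_{l+1}\|^2\mid\text{past}\big]\le(\|\mathbf Z_l\|+\eta\zeta+C\eta^2)^2+\eta^2\upsilon .$$
Minkowski's inequality and induction give
$$(\mathbb E\|\mathbf Z_k\|^2)^{1/2}\le Ck\eta(\tau+R\gamma+\eta)+C\sqrt k\,\eta R\le C\delta .$$
When $\|\mathbf Z_k\|\le1$, freezing has not occurred, and (5) gives
$$|f(\mathbf W_k,\mathbf x)-\langle\mathbf V_t,\boldsymbol\psi(\mathbf x)\rangle|\le|f^0(\mathbf x)|+R\rho(\mathbf x)+C\|\mathbf x\|\|\mathbf Z_k\| .$$
By Markov's inequality, the total failure probability is at most $\gamma+C\delta^2/\varepsilon^2\le\varepsilon$. ∎

### A.2 Proof of Theorem 4.2

View $K$ as a function of the triple $(\mathbf x^\top\mathbf x',\|\mathbf x\|^2,\|\mathbf x'\|^2)$. If one of $\mathbf x_i,\mathbf x_j$ is masked, this triple has mean $(G_{ij},1,s^2)$. If both are masked independently, it has mean $(G_{ij},s^2,s^2)$. Each entry has variance at most $CB_{\mathbf x}^2$, because $\sum_ax_{ia}^2x_{ja}^2\le B_{\mathbf x}^2$ for all $i,j$.

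At these means, $K$ equals $n(\mathbf H_1)_{ij}$ and $n(\mathbf H_2)_{ij}$. The argument of $F$ there has modulus at most $1/s<1$, so $K$ is uniformly Lipschitz nearby. Elsewhere it grows at most linearly in the triple. Hence $K$ differs from $n(\mathbf H_q)_{ij}$ by at most $CB_{\mathbf x}$ in $L^2$.

The operator with kernel $n(\mathbf H_2)_{ij}$ is positive semidefinite and acts as $\mathbf H_2$ on functions of the index alone. It is within $CB_{\mathbf x}$ of $\mathcal K$. Both claims now follow from (4) and $\|e^{-t\mathcal K}y\|\le\|e^{-u\mathcal K}y\|$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

Every $\mathbf G^{\circ N}$ is positive semidefinite, and $\mathbf G^{\circ N}\to\mathbf I$ because the inputs are nonparallel. So $\mathbf H_2\succ0$ by (1). The two limits follow from Proposition 4.1 and Theorem 4.2.

Let $\mathbf v$ be orthogonal to the restrictions of all polynomials of degree at most $j$. Then $\mathbf v^\top\mathbf G^{\circ N}\mathbf v=0$ for $N\le j$. Comparing the remaining terms of (3) gives
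$$\mathbf v^\top\mathbf H_1\mathbf v\ge s^j\,\mathbf v^\top\mathbf H_2\mathbf v .$$
These vectors form a space of dimension $n-n_j$. By Courant–Fischer, $\mathbf H_2^{-1/2}\mathbf H_1\mathbf H_2^{-1/2}$ has at least $n-n_j$ eigenvalues that are at least $s^j$. So does the similar matrix $\mathbf H_1\mathbf H_2^{-1}$.

The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Independence of the labels therefore gives
$$2n\,\mathbb E\mathcal L_\infty\ge\varsigma^2\|\mathbf H_1\mathbf H_2^{-1}-\mathbf I\|_F^2\ge\varsigma^2(n-n_j)(s^j-1)^2.\qquad∎$$

### B.2 Proof of Theorem 5.4, Parts 1 and 3

For the shift dataset, $B_{\mathbf x}\le C/\sqrt d$ and
$$\mathbf x(\phi)^\top\mathbf x(\phi')=\Gamma(\phi-\phi'),\qquad \Gamma(\phi)=\sum_lp_le^{\mathrm il\phi}.$$
Since $p_0,p_1>0$, we have $|\Gamma(\phi)|<1$ for $\phi\notin2\pi\mathbb Z$. Thus Assumption 3.1 holds.

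The matrices $\mathbf H_q$ are circulant, and Lemma C.2 bounds their eigenvalues $\lambda_q(j)$. For $-d/2<j\le d/2$, set
$$\hat y_j=\frac1d\sum_ay_ae^{-\mathrm ij\phi_a},\qquad A_j=\lambda_1(j)\,g_t(\lambda_2(j)).$$
Put $b=\beta_2-\beta_1$ and $J=\lceil\log t/\beta_2\rceil$. Then $b<\beta_1$ and $e^{bJ}\asymp te^{-\beta_1J}\asymp t^{\theta/2}$.

Using $g_t(\lambda)\le1/\lambda$ for $|j|\le J$ and $g_t(\lambda)\le t$ otherwise, we obtain
$$0\le A_j\le CJ^2t^{\theta/2}e^{-b\left||j|-J\right|}.\tag{6}$$
For $J\le j\le J+O(1)$ we have $t\lambda_2(j)\le C$, so $g_t(\lambda_2(j))\ge ct$. For these $j$,
$$A_j\ge ct\lambda_1(j)\ge cJ^{-2}t^{\theta/2}.\tag{7}$$

When $t=o(d^{1/4})$, Proposition 4.1 and Theorem 4.2 show that, with probability tending to one, the clean outputs are within $o(1)$ in $\|\cdot\|_n$ of
$$\Big(\sum_jA_j\hat y_je^{\mathrm ij\phi_a}\Big)_{a\in\mathbb Z_d}.\tag{8}$$
Parseval's identity and (6) prove part 3.

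For part 1, the target has bounded variation. Summation by parts gives $|\hat y_j|\le C/(1+|j|)$, and hence
$$\|e^{-u\mathbf H_2}\mathbf y\|_n^2\le C\sum_{j\in\mathbb Z}\frac{\exp\big(-cu(1+|j|)^{-2}e^{-\beta_2|j|}\big)}{(1+|j|)^2}.$$
The right side is independent of $d$ and tends to zero as $u\to\infty$. Apply Theorem 4.2 with $u=\min\{t,d^{1/4}\}$, and then Proposition 4.1. ∎

### B.3 Proof of Theorem 5.4, Part 2

Define functions of $\omega=(i,\mathbf c)$ by
$$e_j(\omega)=e^{\mathrm ij\phi_i},\qquad u_j(\omega)=\frac1d\sum_ae^{-\mathrm ij\phi_a}K(\mathbf x_a,\tilde{\mathbf x}).$$
A cyclic shift of the coordinates preserves $K$ and the mask law, and sends $\mathbf x_i$ to $\mathbf x_{i+1}$. Therefore the linear map $\mathbf y\mapsto\mathbf f_t$ is exactly circulant. By (2), its eigenvalue at frequency $j$ is
$$A_j^*=\mathbb E_\omega[u_j\,g_t(\mathcal K)e_j].$$
Since $|g_t(\lambda)-t|\le t^2\lambda/2$, the spectral theorem and Cauchy–Schwarz give
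$$\big|A_j^*-t\,\mathbb E[u_je_j]\big|\le\tfrac{t^2}{2}\|u_j\|_{L^2}\|\mathcal Ke_j\|_{L^2}.\tag{9}$$
The next lemma shows that both norms on the right are exponentially small.

**Lemma B.1.** *If $j\to\infty$ and $j=o(\sqrt d)$, then*
$$\|u_je_j-\lambda_1(j)\|_{L^2}=o(\lambda_1(j)),\qquad \|\mathcal Ke_j\|_{L^2}\le Ce^{-\beta_2j}.$$

*Proof.* By shift invariance we may condition on $i=0$, so $\tilde{\mathbf x}=\mathbf x(0)\odot\mathbf c$. With an independent mask $\mathbf c'$, define
$$P_1(\phi)=\mathbf x(\phi)^\top\tilde{\mathbf x},\qquad P_2(\phi)=(\mathbf x(\phi)\odot\mathbf c')^\top\tilde{\mathbf x},\qquad Q(\phi)=\sum_a(c'_a)^2x_a(\phi)^2 .$$
These are trigonometric polynomials of degree at most $2D$, with means $\Gamma$, $\Gamma$ and $s^2$.

Let $\Delta$ be the largest deviation from the mean among their Fourier coefficients and $\|\tilde{\mathbf x}\|^2$. Each of these quantities is an average of $d$ independent, uniformly sub-exponential variables. Bernstein's inequality gives $\Pr(\Delta>v)\le Ce^{-cdv^2}$ for $0\le v\le1$. Since $j=o(\sqrt d)$, for every fixed $C'$,
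$$\mathbb E\big[(e^{C'j\Delta}-1)^2;\ \Delta\le1\big]\to0.\tag{10}$$

Fix a small constant $\Delta_0$. The kernel values have bounded fourth moments, so the event $\Delta>\Delta_0$ contributes $O(e^{-cd})$ to either norm. This is negligible, and we now assume $\Delta\le\Delta_0$.

*First estimate.* Only frequencies with $p_l>0$ occur in $P_1$. Hence
$$\|\tilde{\mathbf x}\|=s(1+\epsilon),\qquad \frac{P_1(\phi)}{\|\tilde{\mathbf x}\|}=\frac1s\sum_lp_l(1+\epsilon_l)e^{\mathrm il\phi},$$
with $|\epsilon|,|\epsilon_l|\le C_1\Delta$. Let $S_N=X_1+\dots+X_N$ be the random walk with step law $(p_l)$. Expanding $F$ gives
$$u_j=s\sum_N\alpha_Ns^{-N}\,\mathbb E_X\Big[(1+\epsilon)\prod_{h=1}^N(1+\epsilon_{X_h});\ S_N\equiv j\ (\mathrm{mod}\ d)\Big].$$
Setting all perturbations to zero gives $\lambda_1(j)$, which is a sum of nonnegative terms.

Choose $\Delta_0$ with $1+C_1\Delta_0\le\sqrt s$. In both series, the terms with $N>C_2j$ total $O(s^{-C_2j/2})$. This is $o(\lambda_1(j))$ for a large constant $C_2$. In every other term, the perturbing product differs from $1$ by at most $e^{C_1(C_2j+1)\Delta}-1$. Now apply (10).

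*Second estimate.* We have
$$(\mathcal Ke_j)(0,\mathbf c)=\mathbb E_{\mathbf c'}\frac1d\sum_ae^{\mathrm ij\phi_a}\Psi(\phi_a),\qquad \Psi=\|\tilde{\mathbf x}\|\sqrt Q\;F\!\left(\frac{P_2}{\|\tilde{\mathbf x}\|\sqrt Q}\right).$$
On the strip $|\operatorname{Im}\phi|\le\beta_2$ we have $|Q-s^2|\le C\Delta$. For small $\Delta_0$, the function $\sqrt Q$ is therefore holomorphic and periodic there, and
$$\big|\|\tilde{\mathbf x}\|\sqrt Q-s^2\big|\le C\Delta,\qquad |P_2(\phi)|\le M(|\operatorname{Im}\phi|)+C\Delta .$$

Recall that $M(\beta_2)=s^2$, and note that $M'\ge M'(\beta_2/2)>0$ on $[\beta_2/2,\beta_2]$. Choose $C_3$ large, and then $\Delta_0$ so that $C_3\Delta_0\le\beta_2/2$. The argument of $F$ then has modulus at most $1$ on $|\operatorname{Im}\phi|\le\beta_2-C_3\Delta$.

By (1), $\Psi$ is holomorphic and bounded by $C$ inside this strip. Shifting the contour bounds its $l$-th Fourier coefficient by $Ce^{-(\beta_2-C_3\Delta)|l|}$. The discrete average above is the sum of the coefficients with $l\equiv-j\pmod d$, so its modulus is at most $Ce^{-\beta_2j}e^{C_3j\Delta}$. Jensen's inequality and (10) finish the proof. ∎

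Combining Lemma B.1 with (9) gives
$$|A_j^*|\ge t\lambda_1(j)\big(1-o(1)-Cte^{-\beta_2j}\big).$$
Choose a constant integer $C_0$ so that $Cte^{-\beta_2j}\le1/2$ for $j\ge J+C_0$. Since $J=o(\sqrt d)$, Lemma C.3 supplies $j\in[J+C_0,J+C_0+J_0)$ with $|\hat y_j|\ge cJ^{-\nu}$. By Lemma C.2,
$$\|\mathbf f_t\|_n\ge|A_j^*\hat y_j|\ge cJ^{-2-\nu}t^{\theta/2}.$$
As $\|\mathbf y\|_n\le1$, Proposition 4.1 proves part 2. ∎

### B.4 Proof of Theorem 5.4, Part 4

The masked error rate is at most $2\bar{\mathcal L}(\mathbf W_k)$, which tends to zero. For the clean inputs, define
$$T(\phi)=t^{-\theta/2}\sum_{0<j<d/2}A_j\hat y_je^{\mathrm i(j-J)\phi},\qquad h(\phi)=2t^{\theta/2}\operatorname{Re}\big(e^{\mathrm iJ\phi}T(\phi)\big).$$
The terms $j=0$ and $j=d/2$ in (8) are $O(1)$. So, with probability tending to one, the clean outputs are within $O(1)$ of $(h(\phi_a))_a$ in $\|\cdot\|_n$.

*The envelope has few zeros.* By (6), $|T|\le CJ^2$ on the strip $|\operatorname{Im}\phi|<b/2$. By (7) and Lemma C.3, some coefficient of $T$ has modulus at least $cJ^{-2-\nu}$. Hence $|T(\phi_*)|\ge cJ^{-2-\nu}$ at some real $\phi_*$.

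The map $z(\phi)=\tanh\big(\pi(\phi-\phi_*)/(2b)\big)$ sends the strip conformally onto the unit disc. It sends $I=[\phi_*-\pi,\phi_*+\pi]$ onto $[-r,r]$ for a constant $r<1$, and is bi-Lipschitz on $I$. The function $U(z)=T(\phi(z))/T(\phi_*)$ satisfies $U(0)=1$ and $|U|\le J^C$.

Fix $r'\in(r,1)$. By Jensen's formula, $U$ has $O(\log J)$ zeros $z_l$ in $|z|\le r'$, counted with multiplicity. The quotient $U(z)/\prod_l(z-z_l)$ has no zeros there and has modulus at least $1$ at the origin. By the maximum principle, it is bounded by $J^{O(1)}$ on the disc. The Borel–Carathéodory inequality, applied to its logarithm, yields
$$U(z)=e^{v(z)}\prod_l(z-z_l),\qquad |v|,|v'|\le C\log J\quad\text{on }|z|\le r.\tag{11}$$

*The sign oscillates.* Divide $I$ into $J$ cells of length $2\pi/J$. Discard every cell that contains a jump of the target, or a point with $|z(\phi)-z_l|\le J^{-1/2}$ for some $l$. This removes $O(\sqrt J\log J)=o(J)$ cells. On the others, (11) gives
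$$|T'/T|\le C\sqrt J\log J,\qquad |T|\ge e^{-C\log^2J}.$$
Thus $T$ is constant on each remaining cell up to a factor $1+o(1)$. Uniformly over these cells,
$$h(\phi)=\Lambda\big(\cos(J\phi+\vartheta)+o(1)\big),\qquad \Lambda\ge t^{\theta/2}e^{-C\log^2J}\to\infty,$$
where $\Lambda$ and $\vartheta$ depend on the cell.

Each such cell is one period of the cosine, has a constant label, and contains $d/J+O(1)\to\infty$ equally spaced sample points. So for every fixed $\Lambda_0$, the fraction of samples with $y_ah(\phi_a)>\Lambda_0$ tends to $1/2$, and so does the fraction with $y_ah(\phi_a)<-\Lambda_0$. The $O(1)$ error changes the sign on at most a $C/\Lambda_0^2$ fraction of these samples. Let $\Lambda_0\to\infty$. ∎

### B.5 Proof of Theorem 5.8

Fix $t$ and let $d\to\infty$. For each $j$, we have $\hat y_j\to y_j^\circ$. By Lemma C.2, $A_j$ has a limit $A_j^\circ(t)$, which obeys (6) and (7). Also $\|\mathbf y\|_n^2\to\sum_j|y_j^\circ|^2$ and $A_j\le Cte^{-\beta_1|j|}$. Expanding the square and using Theorem 4.2 and dominated convergence gives
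$$\mathcal L^\circ(t)=\tfrac12\sum_{j\in\mathbb Z}(A_j^\circ(t)-1)^2|y_j^\circ|^2 .$$

As $t\to\infty$, $A_j^\circ(t)$ increases to a limit of at most $C(1+|j|)^2e^{b|j|}$. Dominated convergence settles the case $\varrho>b$.

Suppose $\varrho<b$. For small $\delta>0$, we have $|y_j^\circ|\le C_\delta e^{-(\varrho-\delta)|j|}$. Then (6) gives
$$\mathcal L^\circ(t)\le1+C_\delta J^4t^\theta e^{-2(\varrho-\delta)J}.$$
Letting $\delta\to0$ bounds the limit superior by $\theta-2\varrho/\beta_2$. For the reverse inequality, take $j\to\infty$ along a sequence with $|y_j^\circ|=e^{-(\varrho+o(1))j}$. Set $t=e^{\beta_2j}$ and apply (7). ∎

## C Auxiliary Results

**Lemma C.1.** *Let $\tau\le1\le R$, and let $\mathcal B$ be the Frobenius ball of radius $R$ about $\mathbf W_0$. Put*
$$\boldsymbol\psi(\mathbf x)=\nabla f(\mathbf W_0,\mathbf x),\quad \hat K(\mathbf x,\mathbf x')=\langle\boldsymbol\psi(\mathbf x),\boldsymbol\psi(\mathbf x')\rangle,\quad \rho(\mathbf x)=\sup_{\mathbf W\in\mathcal B}\|\nabla f(\mathbf W,\mathbf x)-\boldsymbol\psi(\mathbf x)\|.$$
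*There is an event $\mathcal E$ of probability at least $1-\gamma$ on which $\|\nabla f(\mathbf W,\mathbf x)\|\le C\|\mathbf x\|$ for all $\mathbf W\in\mathcal B$ and all $\mathbf x$. For unit vectors $\mathbf x,\mathbf x'$,*
$$\mathbb Ef(\mathbf W_0,\mathbf x)^2\le\tau^2,\qquad \mathbb E[\rho(\mathbf x)^2;\mathcal E]\le\gamma^2,\qquad \mathbb E[(\hat K-K)(\mathbf x,\mathbf x')^2;\mathcal E]\le\gamma^2 .$$
*These bounds extend to all inputs by homogeneity. In the first model, $\gamma^2=2(R^2/(\tau^2m))^{1/3}$. In the second, $\gamma\to0$ as $m\to\infty$ with $d,\tau,R$ fixed.*

*Proof.* The bound on $f(\mathbf W_0,\mathbf x)$ is a direct variance computation.

*First model.* Take $\mathcal E$ to be the whole space. For any $v>0$, a neuron can change its activation only if $|\mathbf w_{0,r}^\top\mathbf x|\le v$ or it moves by more than $v$. At most $R^2/v^2$ neurons move that far. Hence
$$\mathbb E\rho(\mathbf x)^2\le v/\tau+R^2/(mv^2).$$
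Choose $v^3=R^2\tau/m$. Finally, $\hat K$ has mean $K$ and variance at most $1/m\le\gamma^2$.

*Second model.* Rescale the weights so that $\tau=1$ and the radius is $R/\tau$. Let $\mathcal E$ be the event that all initial matrices have operator norm at most $3\sqrt m$. Its probability tends to one. The backward pass is
$$\delta^{L+1}=1,\qquad \mathbf z^l=\sqrt{2/m}\,(\mathbf W^{l+1})^\top\boldsymbol\delta^{l+1},\qquad \boldsymbol\delta^l=\mathbb I\{\mathbf h^l\ge0\}\odot\mathbf z^l .$$
The gradient blocks are $\boldsymbol\delta^1\mathbf x^\top$ and $\sqrt{2/m}\,\boldsymbol\delta^{l+1}\sigma(\mathbf h^l)^\top$. For large $m$, all operator norms on $\mathcal B$ are at most $4\sqrt m$. This gives the gradient bound. It also shows that each $\mathbf h^l$ moves by $O(1)$ in Euclidean norm over $\mathcal B$.

At initialization, the entries of $\mathbf h^l$ are conditionally i.i.d. centered Gaussians, with variance tending to $1$ in probability. The count above, with $v=m^{-1/3}$, shows that $O_P(m^{2/3})$ activations change, uniformly over $\mathcal B$.

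Let $\mathbf e=\sigma(\mathbf h^l)/\|\sigma(\mathbf h^l)\|$ at initialization. The vector $\boldsymbol\delta^{l+1}$ depends on $\mathbf W^{l+1}$ only through $\mathbf W^{l+1}\mathbf e$. Given this product and the other layers, $(\mathbf I-\mathbf e\mathbf e^\top)\mathbf z^l$ is a centered Gaussian with covariance at most $(2\|\boldsymbol\delta^{l+1}\|^2/m)\mathbf I$. Also $\|\mathbf e\|_\infty=O_P(\sqrt{\log m/m})$ and $\|\mathbf z^l\|=O_P(1)$. Hence $\|\mathbf z^l\|_\infty=O_P(\sqrt{\log m/m})$.

It follows that the change in $\boldsymbol\delta^l$ is at most $C$ times the change in $\boldsymbol\delta^{l+1}$, plus $O_P(m^{-1/6}\sqrt{\log m})$. Backward induction gives $\rho(\mathbf x)\to0$ in probability. By rotation invariance, its law is the same for all unit $\mathbf x$.

Theorem 3.1 of Arora et al. (2019) states that, for this model, $\hat K(\mathbf x,\mathbf x')\to K(\mathbf x,\mathbf x')$ in probability, at a rate independent of the unit vectors $\mathbf x,\mathbf x'$. Both $\rho$ and $\hat K$ are bounded on $\mathcal E$, so the second moment bounds follow. ∎

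**Lemma C.2.** *Let $S_N$ be the random walk with step law $(p_l)$. On the shift dataset, the eigenvalues of $\mathbf H_q$ are*
$$\lambda_q(j)=s^q\sum_N\alpha_Ns^{-qN}\Pr(S_N\equiv j\ (\mathrm{mod}\ d)).$$
*They converge for each fixed $j$ as $d\to\infty$. For $|j|\le d/2$,*
$$c(1+|j|)^{-2}e^{-\beta_q|j|}\le\lambda_q(j)\le Ce^{-\beta_q|j|}.$$
*The matrix $(K(\mathbf x_a,\mathbf x_{a'}))_{a,a'}$ has smallest eigenvalue at least $cd^{-3}$.*

*Proof.* The formula follows from $\Gamma(\phi)^N=\mathbb Ee^{\mathrm iS_N\phi}$. Let $\Pr_q$ denote the law of the walk with tilted step probabilities $p_le^{\beta_ql}/s^q$. Since the original walk is symmetric,
$$s^{-qN}\Pr(S_N=j)=e^{-\beta_q|j|}\,{\Pr}_q(S_N=|j|).$$
Summing over $N$ and over the residue class of $j$ gives the upper bound and the convergence.

The tilted steps have mean $\mu>0$, and their support contains $0$ and $1$. For large $|j|$, choose an even $N$ with $|N\mu-|j||\le\mu$. The local central limit theorem gives $\Pr_q(S_N=|j|)\ge c|j|^{-1/2}$, and (1) gives $\alpha_N\ge c|j|^{-3/2}$. For each of the finitely many remaining $j$, any even $N\ge\max\{2,|j|\}$ contributes a positive amount independent of $d$. This proves the lower bound.

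The unmasked matrix has eigenvalues $d\sum_N\alpha_N\Pr(S_N\equiv j)$. Keep only $N=2d^2$. Then $\alpha_N\ge cd^{-3}$, and the local central limit theorem gives $\Pr(S_N=j)\ge c/d$ for $|j|\le d/2$. ∎

**Lemma C.3.** *For a rough target there are integers $\nu,J_0\ge1$ such that, if $J\to\infty$ and $J=o(\sqrt d)$, then eventually*
$$\max_{J\le j<J+J_0}|\hat y_j|\ge cJ^{-\nu}.$$

*Proof.* Let $y^{(\nu-1)}$ be the lowest-order derivative that jumps. Let its nonzero jumps in one period be $\delta_1,\dots,\delta_{J_0}$, at the points $v_1,\dots,v_{J_0}$. Integration by parts gives
$$y_j^\circ=\frac1{2\pi(\mathrm ij)^\nu}\sum_{h=1}^{J_0}\delta_he^{-\mathrm ijv_h}+O(|j|^{-\nu-1}).$$
The values of this sum at $j=J,\dots,J+J_0-1$ are obtained by applying a fixed invertible Vandermonde matrix to $(\delta_he^{-\mathrm iJv_h})_h$. The norm of that vector does not depend on $J$, so one of the values has modulus at least $c$.

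It remains to compare $\hat y_j$ with $y_j^\circ$. If $\nu=1$, the Riemann sum error is $O(j/d)=o(1/j)$. If $\nu\ge2$, the target is continuous and its Fourier series converges absolutely. Then
$$\hat y_j-y_j^\circ=\sum_{l\ne0}y^\circ_{j+ld}=O(d^{-\nu})=o(j^{-\nu}).\qquad∎$$
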